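# Combination Networks with End-user-caches: The Exact Load for $M\le N/K$ and $N\ge K$ under Uncoded or File-wise Coded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files reaches $K=\binom Hr$ users through $H$ relays without caches. Each user stores $M$ files' worth of data and is attached to its own set of $r$ relays. We assume $N\ge K$. For $M\le N/K$ and uncoded placement, Wan, Tuninetti, Ji and Piantanida found the optimal max-link load when $H\le 2r$, and approximated it within a factor $2r/(2r-1)$ when $H>2r$. For $H\ge2r$ their scheme was proved to exist only under an arithmetic condition on $r$.

We show that for all $2\le r<H$ and $M\le N/K$ this load equals
$$\frac KH-\frac{KM}{2HN}\Big(K+1-\frac1{2r-1}\binom{H-r}{r}\Big).$$
The same value is optimal when each file may be separately encoded, in any way, before it is cached. For $r=2$ it is also optimal among all placements in the limit $N\to\infty$ with $M/N$ fixed. The delivery is unrestricted throughout.

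The main tool is a converse that removes the relays one at a time. For larger caches it gives the optimal delivery for two families of fixed placements. It also gives the exact set of cache sizes at which uncoded placement attains the shared-link load divided by $H$.

## I. Introduction

A caching system fills the users' memories before their demands are known (*placement*), and later sends what they still need (*delivery*). When the transmissions pass through relays, a message that serves several users may have to occupy several links. This paper computes that cost exactly for combination networks with small caches.

### A. Cache-aided Shared-link Networks

Maddah-Ali and Niesen (MAN) [1] showed that $K$ users on one broadcast link can be served with load $(K-t)/(t+1)$ when $t=KM/N$ is an integer. We write $R_{\rm MAN}$ for the piecewise linear interpolation of these values. For $N\ge K$ it is optimal under uncoded placement [2], [3], and within a factor $2.00884$ of optimal under any placement [4].

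### B. Cache-aided Combination Networks

Ji et al. [5] gave the first schemes and a cut-set bound for this model. Later schemes run a shared-link scheme at each relay [6], [7], or adapt the multicast messages to the topology [8]. The scheme of [9] is optimal for $M/N\ge (K-H+r-1)/K$. The coded placements in [7] and [9] encode each file separately.

The closest work is that of Wan, Tuninetti, Ji and Piantanida [10]. For $N\ge K$ and uncoded placement, their Theorem 6 gives the optimal load in three cases:

- $KM/N\le\lceil H/(H-r)\rceil-2$, where the load is $R_{\rm MAN}/H$;
- $r=H-1$;
- $M\le N/K$ and $H\le2r$.

The third case uses their Interference Elimination Scheme (IES). For $H>2r$, their Theorem 7 shows that the IES is within a factor $2r/(2r-1)$ of optimal. They prove that the IES exists when $2r-1$ is a prime power or a product of two distinct primes, and conjecture that it always exists [10, Remark 1]. To our knowledge, neither the gap nor the conjecture has been settled in the literature.

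### C. Main Contributions

All results assume $N\ge K$ and $2\le r<H$.

1. *Achievability.* We prove that the IES exists for every $r$, and we extend it to two families of placements with larger caches.
2. *Converse.* We derive explicit lower bounds in which relay sets of every size contribute to a single inequality.
3. *Optimality.* The bounds meet in the cases of Table I. Its first row is the main result.

**Table I. Optimality results.**

| Parameters | Placement | Result |
|---|---|---|
| $M\le N/K$, all $H,r$ | any uncoded or file-wise coded | exact load |
| $M\le N/K$, $r=2$ | any | exact load as $N\to\infty$ |
| integer $t$, $(t+1)(H-r-1)<H-1$ | MAN | exact load for this placement |
| $r=2$, $M/N=\binom q2/K$ | clique (Section II-B) | exact load for this placement |
| all $M$ | any uncoded | exact condition for attaining $R_{\rm MAN}/H$ |

We do not determine the optimal tradeoff for general $M>N/K$.

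### D. Paper Organization

Section II gives the model and Section III the results. The schemes are in Section IV and the converse proofs in Section V. Section VI concludes. The appendices contain the group division for the IES and the optimality proofs.

### E. Notation Convention

We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$ and $u^+=\max\{u,0\}$. Entropy is $\mathbb H(\cdot)$. Put
$$\mu=M/N,\qquad K_x=\binom xr,$$
where $\binom ab=0$ if $a<b$. The symbol $\mathcal Q_x$ denotes a uniformly random $x$-subset of $[H]$. We abbreviate $\mathcal Q\setminus\{i\}$ to $\mathcal Q-i$.

## II. System Model and Some Known Results

### A. General System Model

The files $F_1,\dots,F_N$ are independent and uniform on $\{0,1\}^B$. User $k\in[K]$ is attached to the relays in $\mathcal H_k$, and each $r$-subset of $[H]$ occurs once as an $\mathcal H_k$. For a relay set $\mathcal Q$ and a nonempty user set $\mathcal J$, let
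$$\mathcal K_{\mathcal Q}=\{k:\mathcal H_k\subseteq\mathcal Q\},\qquad \mathcal R_{\mathcal J}=\bigcap_{k\in\mathcal J}\mathcal H_k .$$

The cache $Z_k$ is a function of the files and has at most $MB$ bits. Once the demands $\mathbf d\in[N]^K$ are announced, the server sends a function $X_h$ of the files to each relay $h$. The relay sends a function of $X_h$ to each of its users, and user $k$ must then recover $F_{d_k}$. We write $X_{\mathcal Q}=(X_h)_{h\in\mathcal Q}$.

A load $R$ is achievable if there is a sequence of schemes with $B\to\infty$ such that, for every $\mathbf d$, each link carries at most $RB+o(B)$ bits and the error probability tends to zero. The least achievable load is $R^\star$. In our schemes the relays forward everything they receive.

### B. Classes of Placements

A placement is *file-wise* if $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,n}$ is an arbitrary function of $F_n$. Since the files are independent, $\sum_n\mathbb H(Z_{k,n})\le MB$. A placement is *uncoded* if the caches hold plain bits of the files. The optimal loads for these two classes are $R^\star_{\rm f}$ and $R^\star_{\rm u}$, so that
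$$R^\star\le R^\star_{\rm f}\le R^\star_{\rm u}.$$

In an uncoded placement, let $F_{n,\mathcal W}$ consist of the bits of $F_n$ stored by exactly the users in $\mathcal W$. The *profile* of the placement is $\alpha_{\mathcal W}=\frac1{NB}\sum_n|F_{n,\mathcal W}|$. It satisfies
$$\sum_{\mathcal W}\alpha_{\mathcal W}=1,\qquad \sum_{\mathcal W}|\mathcal W|\alpha_{\mathcal W}\le K\mu .$$
The profile of a sequence of schemes means any limit point of its profiles.

Two uncoded placements will be used.

- The *MAN placement* with $t=K\mu$ has equal subfiles $F_{n,\mathcal W}$ for $|\mathcal W|=t$. For $|\mathcal J|=t+1$ put $W_{\mathcal J}=\bigoplus_{k\in\mathcal J}F_{d_k,\mathcal J\setminus\{k\}}$. It is enough to deliver each $W_{\mathcal J}$ to the users in $\mathcal J$.
- For $r=2$, the *clique placement* with parameter $q\in[2:H-1]$ has one subfile of each file for every $q$-set $\mathcal A$ of relays, all of equal size. This subfile is stored by the users in $\mathcal K_{\mathcal A}$, so $\mu=\binom q2/K$. The case $q=2$ is the MAN placement with $t=1$, and $q=H-1$ appears in [9]. Subfiles are indexed similarly in combinatorial multi-access caching [11].

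For $t\in[0:K-1]$, let $\pi_t$ be the fraction of $(t+1)$-sets $\mathcal J$ of users with $\mathcal R_{\mathcal J}=\emptyset$. This event says that the sets $[H]\setminus\mathcal H_k$, $k\in\mathcal J$, cover $[H]$. Hence
$$\pi_t>0\iff (t+1)(H-r)\ge H. \tag{1}$$

### C. Known Results

Routing achieves the load $K/H$ at $M=0$ [5].

We also use the acyclic bound [10, Theorem 4]. If $R$ is achieved by uncoded placement with profile $\alpha$, then every ordering $p_1,\dots,p_K$ of the users satisfies
$$HR\ge\sum_{i=1}^K\ \sum_{\mathcal W\subseteq\{p_{i+1},\dots,p_K\}}\alpha_{\mathcal W}. \tag{2}$$

## III. Main Results

Throughout the rest of the paper, $2\le r<H$ and $N\ge K$.

### A. Achievable Schemes

**Theorem 1 (Achievable loads).**

1. For all $H$ and $r$, the MAN placement with $t=1$ achieves
$$R_{\rm IES}=\frac1{2H}\Big(K-1+\frac1{2r-1}\binom{H-r}r\Big). \tag{3}$$
2. If $t\in[0:K-1]$ and $(t+1)(H-r-1)<H-1$, the MAN placement achieves
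$$R_t:=\frac{K-t}{H(t+1)}\Big(1+\frac{\pi_t}{H-1}\Big). \tag{4}$$
3. If $r=2$, the clique placement with parameter $q$ achieves $(H-q)/(q+1)$.

The value (3) is the IES load of [10] in simplified form. What is new in item 1 is that it needs no condition on $r$.

### B. Converse Bounds

For $x\in[r:H]$ define
$$b_x=\frac{K_x}2\Big[\Big(\frac{r^2}x-1\Big)K_x+\binom{x-r}r-r+1\Big]. \tag{5}$$

**Theorem 2 (File-wise placement).** For every $M$,
$$R^\star_{\rm f}\ge\sum_{x=r}^H\frac{\big[(r-1)K_x(1-\mu K_x)+\mu b_x\big]^+}{x(x-1)}. \tag{6}$$

For uncoded placement we can keep track of the profile. Given $\mathcal Q$ and $\mathcal W$, put $\mathcal V=\mathcal W\cap\mathcal K_{\mathcal Q}$ and
$$g(\mathcal Q,\mathcal W)=\frac1{|\mathcal V|+1}\sum_{k\in\mathcal K_{\mathcal Q}\setminus\mathcal V}\big(|\mathcal R_{\mathcal V\cup\{k\}}|-1\big)^+ .$$

**Theorem 3 (Uncoded placement).** If $R$ is achieved by uncoded placement with profile $\alpha$, then
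$$R\ge\sum_{\mathcal W}\alpha_{\mathcal W}\sum_{x=r}^H\frac{\mathbb E\,g(\mathcal Q_x,\mathcal W)}{x(x-1)}. \tag{7}$$

**Corollary 1.** Suppose in addition that $\alpha_{\mathcal W}$ depends only on $|\mathcal W|$, and let $\beta_t=\sum_{|\mathcal W|=t}\alpha_{\mathcal W}$. Then $R\ge\sum_{t=0}^{K-1}\beta_tR_t$, where $R_t$ is defined by (4) for every $t<K$.

**Theorem 4 (Any placement).** Let $\varepsilon_N=\dfrac{K(K-1)}{r(N-K+1)}$. For every $M$,
$$R^\star\ge\sum_{x=r}^H\frac{(r-1)K_x(1-\mu K_x)^+}{x(x-1)}-\varepsilon_N. \tag{8}$$

### C. Optimality Results

**Theorem 5 (Exact load for small caches).** Let $2\le r<H$, $N\ge K$ and $M\le N/K$. Then
$$R^\star_{\rm u}=R^\star_{\rm f}=\frac KH-\frac{KM}{2HN}\Big(K+1-\frac1{2r-1}\binom{H-r}r\Big). \tag{9}$$
With no constraint on the placement, $R^\star\le R^\star_{\rm u}$ and
$$R^\star\ge R^\star_{\rm u}-\varepsilon_N\quad\text{if }r=2,\qquad\quad R^\star\ge\Big(1-\frac{r^3}{H^2}\Big)R^\star_{\rm u}-\varepsilon_N\quad\text{if }r\ge3. \tag{10}$$

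Equation (9) contains [10, Theorem 6, item 3]. It replaces the factor $2r/(2r-1)$ in [10, Theorem 7, item 4] by $1$.

**Remark 1.** The equality $R^\star_{\rm f}=R^\star_{\rm u}$ can fail for slightly larger caches. For $H=4$, $r=2$, $N=6$ and $M=6/5$, a file-wise placement achieves $3/5$, while $R^\star_{\rm u}\ge157/255$ [9].

**Theorem 6 (Larger caches).**

1. If $t\in[0:K-1]$ and $(t+1)(H-r-1)<H-1$, the least load achievable with the MAN placement is $R_t$.
2. If $r=2$, the least load achievable with the clique placement is $(H-q)/(q+1)$.
3. $R^\star_{\rm u}=R_{\rm MAN}/H$ if and only if $K\mu\le\lceil H/(H-r)\rceil-2$ or $M=N$.

Items 1 and 2 optimize the delivery only. Item 3 shows that the range in [10, Theorem 6, item 1] cannot be enlarged. Theorems 5 and 6 are proved in Appendices B and C.

### D. Numerical Evaluations

Table II compares (9) with the cut-set bound for uncoded placement [10, Theorem 3], optimized over the cut.

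**Table II. Loads at $M=N/K$.**

| $(H,r)$ | $(5,2)$ | $(6,2)$ | $(8,2)$ | $(20,2)$ | $(7,3)$ | $(10,3)$ |
|---|---|---|---|---|---|---|
| Cut-set bound | 0.975 | 1.267 | 1.821 | 5.116 | 2.429 | 6.028 |
| Optimal load (9) | 1 | 1.333 | 2 | 6 | 2.486 | 6.3 |

For $M>N/K$ our bounds do not always dominate the linear program of [10, Theorem 5]. At $(H,r)=(4,2)$ and $\mu=1/3$, that program gives $7/17$, whereas (6) gives $1/3$.

## IV. Achievable Delivery Schemes

Bit strings are represented as vectors over a prime field when needed. This conversion, and all rounding, costs $o(B)$ bits.

### A. Interference Elimination on a Set of Relays

As in the IES of [10], a set of relays receives symbols that sum to zero. The following example shows that this is also useful for $t>1$.

**Example 1.** Let $H=5$, $r=3$ and $t=2$. The users attached to $\{3,4,5\}$, $\{1,4,5\}$ and $\{1,2,3\}$ have no common relay. If the relays receive $v_1,\dots,v_5$ with sum zero, all three users can nevertheless compute $v_4+v_5$. Of the 120 user triples, 30 are of this kind and the rest have a common relay. The construction below gives the load $17/30$, compared with $26/45$ for the concatenated inner code scheme of [10].

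**Proposition 1.** Let $\mathcal S$ be a set of $n$ relays and let $c\in[n-1]$. Suppose that each $c$-subset $\mathcal C\subset\mathcal S$ has a message, that these messages have equal length, and that their total length is $L$ bits. By sending $L/(n-1)+o(B)$ bits to each relay of $\mathcal S$, the server can deliver the message of each $\mathcal C$ to every user attached to all of $\mathcal C$ or to all of $\mathcal S\setminus\mathcal C$.

*Proof.* Fix a prime $p>n$. Let
$$V=\Big\{v\in\mathbb F_p^{\mathcal S}:\sum_h v_h=0\Big\},\qquad \varphi_{\mathcal C}(v)=\sum_{h\in\mathcal C}v_h=-\sum_{h\in\mathcal S\setminus\mathcal C}v_h .$$
If each relay $h$ receives $v_h$, every user named in the statement can compute $\varphi_{\mathcal C}(v)$.

Suppose that $\varphi_{\mathcal C}(v)=0$ for every $c$-set $\mathcal C$. Comparing sets that differ in one element shows that $v$ is constant. Then $v=0$, because $p\nmid c$. So these functionals span the dual of $V$, and some $\varphi_{\mathcal C_1},\dots,\varphi_{\mathcal C_{n-1}}$ form a basis.

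For each permutation $\sigma$ of $\mathcal S$, the functionals $\varphi_{\sigma\mathcal C_j}$ also form a basis. The server can therefore choose $v\in V$ so that, for all $j$, the value $\varphi_{\sigma\mathcal C_j}(v)$ is the next unsent symbol of the message of $\sigma\mathcal C_j$. This delivers $n-1$ message symbols with one symbol per relay.

As $\sigma$ runs through all permutations, every $c$-set is used equally often. Repeating this cycle exhausts all the messages together. ∎

### B. Proof of Theorem 1, Items 1 and 2

If $\mathcal R_{\mathcal J}\neq\emptyset$, split $W_{\mathcal J}$ equally among the relays in $\mathcal R_{\mathcal J}$, as in [10]. This rule and the rules below treat the relays symmetrically. The load is therefore the total length sent by the server divided by $HB$.

*Item 1.* The remaining messages are the $W_{\{k,f\}}$ with $\mathcal H_k\cap\mathcal H_f=\emptyset$. Their total length is $\frac B2\binom{H-r}r$, out of $\frac B2(K-1)$ for all messages.

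Within $\mathcal S=\mathcal H_k\cup\mathcal H_f$, assign half of $W_{\{k,f\}}$ to $\mathcal C=\mathcal H_k$ and half to $\mathcal C=\mathcal H_f$. Apply Proposition 1 to each $2r$-set $\mathcal S$, with $c=r$. The length of these messages is multiplied by $2r/(2r-1)$, which gives (3).

*Item 2.* Let $\mathcal R_{\mathcal J}=\emptyset$. Consider the hypergraph on $[H]$ whose edges are the sets $[H]\setminus\mathcal H_k$, $k\in\mathcal J$. Each edge lowers the number of connected components by at most $H-r-1$. So there are at least $H-(t+1)(H-r-1)\ge2$ components.

If $\mathcal C$ is a component, each edge lies inside $\mathcal C$ or outside it. Hence each user in $\mathcal J$ is attached to all of $[H]\setminus\mathcal C$ or to all of $\mathcal C$.

Split $W_{\mathcal J}$ equally among the components. By symmetry, the total length assigned to a set $\mathcal C$ depends only on $|\mathcal C|$. Apply Proposition 1 with $\mathcal S=[H]$, once for each size $c$. A fraction $\pi_t$ of the messages has its length multiplied by $H/(H-1)$, which gives (4). ∎

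### C. Proof of Theorem 1, Item 3

Name each user by its pair $e$ of relays. Let $w_{e,\mathcal A}$ be the subfile indexed by $\mathcal A$ of the file demanded by $e$.

*Subfiles with $|e\cap\mathcal A|=1$.* For each $(q+1)$-set $\mathcal S$ and each $i\in\mathcal S$, send $\bigoplus_{j\in\mathcal S-i}w_{\{i,j\},\mathcal S-j}$ to relay $i$. User $\{i,j\}$ stores every term except its own.

*Subfiles with $e\cap\mathcal A=\emptyset$.* For each $(q+2)$-set $\mathcal S$, write $w_e=w_{e,\mathcal S\setminus e}$ for the pairs $e\subset\mathcal S$. Over $\mathbb F_3$, send $v_i=\sum_{e\ni i}w_e-\sum_{e\not\ni i}w_e$ to each relay $i\in\mathcal S$. Then
$$v_i+v_j=2w_{\{i,j\}}-2\sum_{e\cap\{i,j\}=\emptyset}w_e ,$$
and user $\{i,j\}$ stores every term of the last sum.

The load is $\big[\binom{H-1}q+\binom{H-1}{q+1}\big]\big/\binom Hq=(H-q)/(q+1)$. ∎

## V. Proofs of the Converse Bounds

### A. Preliminaries

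Fix a scheme and a demand vector with distinct entries. For a relay set $\mathcal Q$ of size $x$, define
$$y(\mathcal Q)=\frac1B\,\mathbb H\big(X_{\mathcal Q}\mid (Z_k,F_{d_k})_{k\in\mathcal K_{\mathcal Q}}\big),\qquad \delta(\mathcal Q)=\sum_{i\in\mathcal Q}y(\mathcal Q-i)-(x-1)\,y(\mathcal Q).$$

The idea of keeping a residual entropy of this kind is due to [10, Theorem 5]. There it is bounded separately for each cut size, and the size $H-1$ settles $H=2r$. Our new step is to compare consecutive sizes and sum over all of them. A related argument, based on a random ordering of coordinates, is used for locally recoverable codes in [12].

We use Han's inequality [13]: $\sum_{i\in\mathcal Q}\mathbb H(X_{\mathcal Q-i}\mid C)\ge(x-1)\mathbb H(X_{\mathcal Q}\mid C)$ for any random variable $C$.

**Proposition 2.** We have $\delta(\mathcal Q)\ge0$ for $|\mathcal Q|\ge r$, and
$$R+o(1)\ge\sum_{x=r}^H\frac{\mathbb E\,\delta(\mathcal Q_x)}{x(x-1)}. \tag{11}$$
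Both statements remain true if one further random variable is added to the conditioning in every $y(\mathcal Q)$.

*Proof.* Conditioning $y(\mathcal Q-i)$ on the caches and demanded files of all users in $\mathcal K_{\mathcal Q}$ can only decrease it. Han's inequality then gives $\delta(\mathcal Q)\ge0$.

Deleting a uniformly chosen element of $\mathcal Q_x$ leaves a uniform $(x-1)$-set. Hence
$$\frac{\mathbb E\,\delta(\mathcal Q_x)}{x(x-1)}=\frac{\mathbb E\,y(\mathcal Q_{x-1})}{x-1}-\frac{\mathbb E\,y(\mathcal Q_x)}x .$$
Sum over $x$, and use $y([H])\ge0$ and $y(\mathcal Q_{r-1})\le(r-1)R+o(1)$. Extra conditioning affects none of these steps. ∎

The next inequality is the standard uncrossing property of submodular functions [14], [15]. We include the proof.

**Proposition 3.** Let $\mathcal S_1,\dots,\mathcal S_x$ be subsets of a finite labelled family of random variables. Let $\mathcal S^{(\ell)}$ consist of the members missing from fewer than $\ell$ of these subsets. Then
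$$\sum_{i=1}^x\mathbb H(\mathcal S_i)\ge\sum_{\ell=1}^x\mathbb H(\mathcal S^{(\ell)}).$$

*Proof.* Replace two incomparable sets by their union and intersection. By submodularity, the sum of entropies does not increase. The number of sets containing each member is unchanged, and $\sum_i|\mathcal S_i|^2$ strictly increases. So the process ends in a chain, which must be $\mathcal S^{(1)}\subseteq\dots\subseteq\mathcal S^{(x)}$. ∎

### B. Removing One Relay

To treat file-wise and uncoded placements together, we describe each file by labelled *pieces*. A piece $P$ is a function of one file and is stored by a set $\mathcal W(P)$ of users.

- For a file-wise placement, the pieces of $F_n$ are the $Z_{f,n}$, each stored by $\{f\}$, and $F_n$ itself, stored by nobody.
- For an uncoded placement, the pieces of $F_n$ are the subfiles $F_{n,\mathcal W}$, each stored by $\mathcal W$.

In both cases the pieces of a file determine it, and a cache is the list of the pieces that its user stores.

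Fix $\mathcal Q$ with $|\mathcal Q|=x\ge r$, and fix a total order $\prec$ on the users. For $k\in\mathcal K_{\mathcal Q}$ and a piece $P$ of $F_{d_k}$, put
$$m(P)=\big|\mathcal R_{\{k\}\cup(\mathcal W(P)\cap\mathcal K_{\mathcal Q})}\big|\in[0:r].$$
Define three kinds of sets of pieces of $F_{d_k}$:

- for $\ell\in[r]$, $\mathcal A_{k,\ell}$ contains those with $m(P)<\ell$;
- for $i\in\mathcal H_k$, $\mathcal D_{k,i}$ contains those stored by some user in $\mathcal K_{\mathcal Q-i}$;
- $\mathcal E_k$ contains those stored by some $f\in\mathcal K_{\mathcal Q}$ with $f\preceq k$.

A piece lies outside $\mathcal D_{k,i}$ exactly when every user of $\mathcal W(P)\cap\mathcal K_{\mathcal Q}$ is attached to relay $i$. Therefore
$$P\notin\mathcal D_{k,i}\ \text{ for exactly }m(P)\text{ of the relays }i\in\mathcal H_k. \tag{12}$$

**Proposition 4.** We have $B\,\delta(\mathcal Q)\ge\sum_{k\in\mathcal K_{\mathcal Q}}\Delta_k-o(B)$, where
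$$\Delta_k=\sum_{\ell=2}^r\mathbb H(F_{d_k}\mid\mathcal A_{k,\ell},\mathcal E_k)+\sum_{\ell=1}^r\mathbb H(\mathcal A_{k,\ell})-\sum_{i\in\mathcal H_k}\mathbb H(\mathcal D_{k,i}). \tag{13}$$

*Proof.* Call a file *inner* if some user in $\mathcal K_{\mathcal Q}$ demands it. Let $\mathcal O$ be the set of pieces of the other files that are stored by some user in $\mathcal K_{\mathcal Q}$. Let $\mathcal G$ consist of $\mathcal O$ and all pieces of the inner files. Then $By(\mathcal Q)=\mathbb H(X_{\mathcal Q}\mid\mathcal G)$.

For $i\in\mathcal Q$, let $\mathcal G_i$ consist of $\mathcal O$ and, for each $k\in\mathcal K_{\mathcal Q}$,

- all pieces of $F_{d_k}$, if $i\notin\mathcal H_k$;
- the pieces in $\mathcal D_{k,i}$, if $i\in\mathcal H_k$.

The set $\mathcal G_i$ determines the caches and demanded files of the users in $\mathcal K_{\mathcal Q-i}$. Thus $By(\mathcal Q-i)\ge\mathbb H(X_{\mathcal Q-i}\mid\mathcal G_i)$.

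*Step 1: uncrossing.* Let $\mathcal G^{(\ell)}\subseteq\mathcal G$ contain the pieces missing from fewer than $\ell$ of the sets $\mathcal G_i$. It contains $\mathcal O$. By (12), its pieces of $F_{d_k}$ are those of $\mathcal A_{k,\ell}$ when $\ell\le r$, and all of them when $\ell>r$.

Apply Proposition 3 to the $x$ sets $\{X_h:h\in\mathcal Q-i\}\cup\mathcal G_i$. Each $X_h$ with $h\in\mathcal Q$ is missing from exactly one of them, so
$$\sum_{i\in\mathcal Q}\mathbb H(X_{\mathcal Q-i},\mathcal G_i)\ge\mathbb H(\mathcal G^{(1)})+\sum_{\ell=2}^x\mathbb H(X_{\mathcal Q},\mathcal G^{(\ell)}).$$
Subtracting $\sum_i\mathbb H(\mathcal G_i)$ gives
$$B\sum_{i\in\mathcal Q}y(\mathcal Q-i)\ge\sum_{\ell=2}^x\mathbb H(X_{\mathcal Q}\mid\mathcal G^{(\ell)})+\Big[\sum_{\ell=1}^x\mathbb H(\mathcal G^{(\ell)})-\sum_{i\in\mathcal Q}\mathbb H(\mathcal G_i)\Big]. \tag{14}$$

*Step 2: the bracket.* The files are independent, so each entropy in the bracket is a sum over files. The contributions of $\mathcal O$ cancel. An inner file appears in full $x-r$ times in each of the two sums, and these terms cancel too. What remains is the last two sums of (13), added over $k\in\mathcal K_{\mathcal Q}$.

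*Step 3: decoding.* Since $\mathcal G^{(\ell)}\subseteq\mathcal G$,
$$\mathbb H(X_{\mathcal Q}\mid\mathcal G^{(\ell)})=By(\mathcal Q)+I(X_{\mathcal Q};\mathcal G\mid\mathcal G^{(\ell)}).$$
The mutual information is zero for $\ell>r$. For $\ell\le r$, expand it by the chain rule, revealing $Z_k$ and then $F_{d_k}$ for each $k\in\mathcal K_{\mathcal Q}$ in the order $\prec$. Dropping the cache terms leaves
$$\sum_{k\in\mathcal K_{\mathcal Q}}I\big(X_{\mathcal Q};F_{d_k}\mid\mathcal G^{(\ell)},(Z_f)_{f\preceq k},(F_{d_f})_{f\prec k}\big),$$
where $f$ ranges over $\mathcal K_{\mathcal Q}$.

User $k$ decodes from $(X_{\mathcal Q},Z_k)$. The pieces of $F_{d_k}$ in the conditioning are exactly $\mathcal A_{k,\ell}\cup\mathcal E_k$. By Fano's inequality and the independence of the files, the $k$th term is at least $\mathbb H(F_{d_k}\mid\mathcal A_{k,\ell},\mathcal E_k)-o(B)$. Substituting into (14) completes the proof. ∎

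### C. Proof of Theorem 2

For $k,f\in\mathcal K_{\mathcal Q}$, put $j_{kf}=|\mathcal H_k\cap\mathcal H_f|$ and $z_{kf}=\mathbb H(Z_{f,d_k})$. The piece $Z_{f,d_k}$ has $m=j_{kf}$. No other piece of $F_{d_k}$ belongs to any of the sets in (13).

All pieces in (13) are functions of $F_{d_k}$, so
$$\Delta_k=(r-1)B-\sum_{\ell=2}^r\mathbb H(\mathcal E_k\mid\mathcal A_{k,\ell})-\Big[\sum_{i\in\mathcal H_k}\mathbb H(\mathcal D_{k,i})-\mathbb H(\mathcal A_{k,1})\Big].$$

For $f\preceq k$, the piece $Z_{f,d_k}$ lies in $\mathcal E_k\setminus\mathcal A_{k,\ell}$ exactly when $\ell\le j_{kf}$. By subadditivity, the sum over $\ell$ is at most $\sum_{f\preceq k}(j_{kf}-1)^+z_{kf}$.

For the bracket, fix $i_0\in\mathcal H_k$. By (12) we have $\mathcal A_{k,1}\subseteq\mathcal D_{k,i_0}$, so the bracket equals
$$\mathbb H(\mathcal D_{k,i_0}\mid\mathcal A_{k,1})+\sum_{i\in\mathcal H_k-i_0}\mathbb H(\mathcal D_{k,i}).$$
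When we bound this by subadditivity, $z_{kf}$ is counted $r-j_{kf}$ times if $j_{kf}\ge1$, and $r-1$ times if $j_{kf}=0$. In both cases the count is $r-1-(j_{kf}-1)^+$. Consequently,
$$\Delta_k\ge(r-1)\Big(B-\sum_{f}z_{kf}\Big)+\sum_{f\succ k}(j_{kf}-1)^+z_{kf}. \tag{15}$$

Average over a uniformly random demand vector with distinct entries. Each $d_k$ is uniform on $[N]$, so $\mathbb E z_{kf}\le\mu B$. The net coefficient of each $z_{kf}$ in (15) is nonpositive, so we may replace $z_{kf}$ by $\mu B$.

It remains to count. For fixed $f$ we have $\sum_{k\in\mathcal K_{\mathcal Q}}j_{kf}=r^2K_x/x$, and exactly $\binom{x-r}r$ users $k\in\mathcal K_{\mathcal Q}$ have $j_{kf}=0$. Use $(j-1)^+=j-1+\mathbf 1\{j=0\}$ and remove the term $k=f$. This gives
$$\sum_{k\prec f}(j_{kf}-1)^+=b_x. \tag{16}$$

By Proposition 4, the average of $\delta(\mathcal Q)$ is at least $(r-1)K_x(1-\mu K_x)+\mu b_x-o(1)$. It is also nonnegative. Now (11) gives (6). ∎

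### D. Proofs of Theorem 3 and Corollary 1

Use the subfiles as pieces. They are independent, so the entropy of a set of pieces is its total length. A piece $P$ lies in $r-m(P)$ of the sets $\mathcal A_{k,\ell}$. By (12), it also lies in $r-m(P)$ of the sets $\mathcal D_{k,i}$. The last two sums of (13) therefore cancel, and
$$\Delta_k=\sum_{P\notin\mathcal E_k}(m(P)-1)^+\,|P| .$$

Choose $\prec$ and the distinct demands uniformly and independently. Put $\mathcal V=\mathcal W\cap\mathcal K_{\mathcal Q}$. If $k\in\mathcal V$, the subfile $F_{d_k,\mathcal W}$ always lies in $\mathcal E_k$. Otherwise it lies outside $\mathcal E_k$ with probability $1/(|\mathcal V|+1)$. Its mean length is $\alpha_{\mathcal W}B$.

The average of $\delta(\mathcal Q)$ is thus at least $\sum_{\mathcal W}\alpha_{\mathcal W}\,g(\mathcal Q,\mathcal W)-o(1)$, and (11) gives (7). ∎

For the corollary, let $n_{\mathcal J}(\mathcal Q)=|\mathcal R_{\mathcal J\cap\mathcal K_{\mathcal Q}}|$ if $\mathcal J\cap\mathcal K_{\mathcal Q}\ne\emptyset$, and $n_{\mathcal J}(\mathcal Q)=0$ otherwise. Grouping the terms of $g$ by $\mathcal J=\mathcal W\cup\{k\}$ gives
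$$\sum_{|\mathcal W|=t}g(\mathcal Q,\mathcal W)=\sum_{|\mathcal J|=t+1}(n_{\mathcal J}(\mathcal Q)-1)^+ .$$

Fix $\mathcal J$ and put $p_x=\Pr(\mathcal J\cap\mathcal K_{\mathcal Q_x}\ne\emptyset)$, so that $p_{r-1}=0$ and $p_H=1$. Deleting a relay from $\mathcal Q$ empties a nonempty $\mathcal J\cap\mathcal K_{\mathcal Q}$ exactly when that relay is common to all its users. Hence $\mathbb E\,n_{\mathcal J}(\mathcal Q_x)=x(p_x-p_{x-1})$, and
$$\mathbb E\,(n_{\mathcal J}(\mathcal Q_x)-1)^+\ge\mathbb E\,n_{\mathcal J}(\mathcal Q_x)-p_x=(x-1)p_x-xp_{x-1}.$$
If $x=H$ and $\mathcal R_{\mathcal J}=\emptyset$, the left side exceeds the right side by $1$. Dividing by $x(x-1)$ and telescoping, we obtain
$$\sum_{x=r}^H\frac{\mathbb E\,(n_{\mathcal J}(\mathcal Q_x)-1)^+}{x(x-1)}\ge\frac1H+\frac{\mathbf 1\{\mathcal R_{\mathcal J}=\emptyset\}}{H(H-1)} .$$
Sum over $\mathcal J$ with weights $\beta_t/\binom Kt$, where $t=|\mathcal J|-1$. Since $\binom K{t+1}/\binom Kt=(K-t)/(t+1)$, the corollary follows from (7). ∎

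### E. Proof of Theorem 4

A cache may now mix different files, so we symmetrize over the library, as in [4]. Choose a uniform permutation $\sigma$ of $[N]$ and an independent uniform $s\in[0:N-K]$. Let user $k$ demand file $\sigma(s+k)$. Apply Proposition 2 with the extra conditioning $(F_{\sigma(1)},\dots,F_{\sigma(s)})$.

Fix $\mathcal Q$ with $|\mathcal Q|=x\ge r$. Let $Z$ be the list of the caches of $\mathcal K_{\mathcal Q}$, and put $C=(Z,F_{\sigma(1)},\dots,F_{\sigma(s)})$. For a relay set $\mathcal T$, let $F[\mathcal T]$ be the list of the files demanded by $\mathcal K_{\mathcal T}$. Then
$$By(\mathcal Q-i)\ge\mathbb H(X_{\mathcal Q-i}\mid C,F[\mathcal Q-i])\ge\mathbb H(X_{\mathcal Q-i}\mid C)-\mathbb H(F[\mathcal Q-i]\mid C).$$
By Fano's inequality, $\mathbb H(X_{\mathcal Q}\mid C)\ge By(\mathcal Q)+\mathbb H(F[\mathcal Q]\mid C)-o(B)$. Han's inequality now gives
$$B\,\delta(\mathcal Q)\ge(x-1)\,\mathbb H(F[\mathcal Q]\mid C)-\sum_{i\in\mathcal Q}\mathbb H(F[\mathcal Q-i]\mid C)-o(B). \tag{17}$$

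Define
$$\eta_j=\frac1B\,\mathbb E_\sigma\,\mathbb H(F_{\sigma(j)}\mid Z,F_{\sigma(1)},\dots,F_{\sigma(j-1)}).$$
By symmetry, and because conditioning reduces entropy, $1\ge\eta_1\ge\dots\ge\eta_N\ge0$. The chain rule gives $\sum_j\eta_j\ge N-K_xM$.

After averaging over $\sigma$, the entropy $\mathbb H(F[\mathcal Q]\mid C)$ is at least $BK_x\eta_{s+K}$. Each $\mathbb H(F[\mathcal Q-i]\mid C)$ is at most $BK_{x-1}\eta_{s+1}$. Since $xK_{x-1}=(x-r)K_x$, (17) yields
$$\mathbb E_\sigma\,\delta(\mathcal Q)\ge(r-1)K_x\,\eta_{s+1}-(x-1)K_x(\eta_{s+1}-\eta_{s+K})-o(1).$$

Now average over $s$. Monotonicity gives $\mathbb E\,\eta_{s+1}\ge\frac1N\sum_j\eta_j\ge1-\mu K_x$. Each difference $\eta_j-\eta_{j+1}$ occurs in $\eta_{s+1}-\eta_{s+K}$ for at most $K-1$ values of $s$. Therefore
$$\mathbb E(\eta_{s+1}-\eta_{s+K})\le\frac{K-1}{N-K+1}.$$
Combine these estimates with $\delta(\mathcal Q)\ge0$ and substitute into (11). The error terms add up to $\varepsilon_N$, because $\sum_{x=r}^HK_x/x=K/r$. ∎

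## VI. Conclusions

For $N\ge K$ and $M\le N/K$, memory sharing between routing and interference elimination is optimal for all $2\le r<H$, under both uncoded and file-wise coded placement. The converse is also tight for the two families of placements in Theorem 6.

We have not determined the best placement for general $M>N/K$. Nor have we settled whether coding across files lowers (9) for large $N$, beyond the limits set by (10).

## Appendix A. The Group Division of the IES

Proposition 1 splits the messages into smaller parts. Problem 1 of [10] asks for a version without this splitting. Let $E$ be the family of $r$-subsets of $[2r]$ that contain $2r$. Then $|E|=(2r-1)\gamma$, where $\gamma=\frac1r\binom{2r-2}{r-1}$ is a Catalan number.

The problem is to divide $E$ into $\gamma$ groups of size $2r-1$, so that the indicator vectors of each group, together with the all-ones vector, form a nonsingular matrix. We show that such a division exists for every $r$.

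Take $n=2r$ and $c=r$ in the proof of Proposition 1. Identify $\mathcal C\in E$ with the pair $\{\mathcal C,[2r]\setminus\mathcal C\}$, and hence with $\pm\varphi_{\mathcal C}$. A group has the required property over $\mathbb F_p$ exactly when it is a basis of the dual of $V$.

We have seen that $E$ contains a basis $E_0$. The permutations of $[2r]$ act transitively on the pairs and send bases to bases. So for every $E'\subseteq E$ and a uniform permutation $\sigma$,
$$\operatorname{rank}E'\ge\mathbb E\,|E'\cap\sigma E_0|=|E'|/\gamma .$$

Edmonds' theorem [16] states that a finite matroid can be partitioned into $\gamma$ independent sets if and only if $|E'|\le\gamma\operatorname{rank}E'$ for all subsets $E'$. It therefore applies here. Each part has at most $2r-1$ elements, so by counting each part is a basis. The matrices are nonsingular over $\mathbb F_p$, and hence also over $\mathbb Q$. ∎

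## Appendix B. Proof of Theorem 5

*Achievability.* The right side of (9) is affine in $M$. It equals $K/H$ at $M=0$ and equals (3) at $M=N/K$. Memory sharing between routing and Theorem 1, item 1, achieves it with uncoded placement.

*Converse.* For a sequence $u_x$ with $u_{r-1}=0$, put $\nabla u_x=(x-1)u_x-xu_{x-1}$. Then
$$\sum_{x=r}^H\frac{\nabla u_x}{x(x-1)}=\frac{u_H}H .$$
Let $D_x=K_x\binom{x-r}r=\binom{2r}r\binom x{2r}$. From $xK_{x-1}=(x-r)K_x$ and $xD_{x-1}=(x-2r)D_x$ we obtain
$$\nabla K_x=(r-1)K_x,\qquad\nabla (K_x^2)=\Big(2r-1-\frac{r^2}x\Big)K_x^2,\qquad\nabla D_x=(2r-1)D_x .$$
By (5), it follows that
$$(r-1)K_x^2-b_x=\frac12\,\nabla\Big(K_x^2+K_x-\frac{D_x}{2r-1}\Big).$$
Therefore
$$\sum_{x=r}^H\frac{(r-1)K_x(1-\mu K_x)+\mu b_x}{x(x-1)}=\frac KH-\frac\mu{2H}\Big(K^2+K-\frac{D_H}{2r-1}\Big). \tag{18}$$
The right side is that of (9). By Theorem 2, the left side is at most $R^\star_{\rm f}$. Since $R^\star_{\rm f}\le R^\star_{\rm u}$, this proves (9).

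*Arbitrary placement.* Comparing (8) with (18) gives
$$R^\star\ge R^\star_{\rm u}-\mu\sum_{x=r}^H\frac{b_x}{x(x-1)}-\varepsilon_N .$$
If $r=2$, two distinct users share at most one relay, so $b_x=0$ by (16).

For $r\ge3$, use $(j-1)^+\le\binom j2$ in (16), and count the pairs of users attached to each pair of relays. This gives $b_x\le\frac12\binom x2\binom{x-2}{r-2}^2$. Hence
$$\sum_{x=r}^H\frac{b_x}{x(x-1)}\le\frac14\binom{H-2}{r-2}\binom{H-1}{r-1}\le\frac{r^3K^2}{4H^3}.$$
Finally, $\mu\le1/K$ and $R^\star_{\rm u}\ge\frac{K-1}{2H}\ge\frac K{4H}$. This proves (10). ∎

## Appendix C. Proof of Theorem 6

*Item 1.* Combine Theorem 1, item 2, with Corollary 1 for $\beta_t=1$.

*Item 2.* For $r=2$, we have $g(\mathcal Q,\mathcal W)=\binom{|\mathcal Q|}2$ if $\mathcal W\cap\mathcal K_{\mathcal Q}=\emptyset$, and $g(\mathcal Q,\mathcal W)=0$ otherwise. For the clique placement, (7) thus becomes
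$$R\ge\frac12\sum_{x=2}^H\Pr\big(|\mathcal Q_x\cap\mathcal A|\le1\big),\qquad|\mathcal A|=q .$$
Order the relays uniformly at random, and let $T$ be the position of the second element of $\mathcal A$. The sum equals $\sum_{x\ge2}\Pr(T>x)=\mathbb ET-2$, and $\mathbb ET=2(H+1)/(q+1)$. So $R\ge(H-q)/(q+1)$, which matches Theorem 1, item 3.

*Item 3.* Sufficiency is [10, Theorem 6, item 1], and the case $M=N$ is trivial. For necessity, suppose that $\lceil H/(H-r)\rceil-2<K\mu<K$, and that $R=R_{\rm MAN}/H$ is achieved with profile $\alpha$. Put $\beta_t=\sum_{|\mathcal W|=t}\alpha_{\mathcal W}$.

The average of the right side of (2) over all orderings is $\sum_t\beta_t\frac{K-t}{t+1}$. The function $\frac{K-t}{t+1}$ is strictly convex and strictly decreasing, so this average is at least $R_{\rm MAN}=HR$. Hence (2) is an equality for every ordering. Moreover, $\beta$ has mean $K\mu$ and is supported on $\{\lfloor K\mu\rfloor,\lceil K\mu\rceil\}$.

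Take an ordering in which two adjacent users $k,f$ are followed by exactly the users of a set $\mathcal T$, and exchange $k$ and $f$. Equality in (2) for both orderings gives
$$\sum_{\mathcal U\subseteq\mathcal T}\big(\alpha_{\mathcal U\cup\{k\}}-\alpha_{\mathcal U\cup\{f\}}\big)=0\qquad\text{for all }\mathcal T\subseteq[K]\setminus\{k,f\}.$$
By induction on $|\mathcal T|$, we get $\alpha_{\mathcal T\cup\{k\}}=\alpha_{\mathcal T\cup\{f\}}$. So $\alpha_{\mathcal W}$ depends only on $|\mathcal W|$.

Let $t=\min\{\lceil K\mu\rceil,K-1\}$. Then $\beta_t>0$. Since $K\ge H$, we also have $t+1\ge\lceil H/(H-r)\rceil$, so $\pi_t>0$ by (1). Corollary 1 now gives $R>R_{\rm MAN}/H$, a contradiction. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

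[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[5] M. Ji, M. F. Wong, A. M. Tulino, J. Llorca, G. Caire, M. Effros, and M. Langberg, "On the fundamental limits of caching in combination networks," in *Proc. IEEE SPAWC*, 2015.

[6] L. Tang and A. Ramamoorthy, "Coded caching for networks with the resolvability property," arXiv:1605.01424.

[7] A. A. Zewail and A. Yener, "Combination networks with or without secrecy constraints: The impact of caching relays," arXiv:1712.04930.

[8] K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, "Caching in combination networks: Novel multicast message generation and delivery by leveraging the network topology," arXiv:1710.06752.

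[9] K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, "On the benefits of asymmetric coded cache placement in combination networks with end-user caches," arXiv:1802.10474.

[10] K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, "Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement," arXiv:1701.06884. Theorem numbers refer to the journal-length version with this title.

[11] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," arXiv:2110.07426.

[12] I. Tamo, A. Barg, and A. Frolov, "Bounds on the parameters of locally recoverable codes," arXiv:1506.07196.

[13] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

[14] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

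[15] P. Balister and B. Bollobás, "Projections, entropy and sumsets," *Combinatorica*, vol. 32, 2012.

[16] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.
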